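# On When Every Stationary Point of Attention-Based In-Context Learning Is Functional Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss landscape of multi-layer attention models is studied for in-context learning with categorical observations. Wang et al. (2025) argued that *some* stationary point of the population cross-entropy implements functional gradient descent (GD). We prove a converse, at every depth. For softmax attention, an open dense set of rotation-invariant tasks, and large covariate dimension $d$, *every* stationary point of bounded operator norm implements functional GD exactly. This remains true up to Frobenius distance of order $d$ from the GD weights, and that order is optimal. With weight decay of order $d^{-2}$, the conclusion holds for every task and with no bound on the key–query matrices. All global minimizers then implement GD, and training approaches the GD weights geometrically from every initialization. The order $d^{-2}$ is also optimal.

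## 1. Introduction

A trained Transformer can label a new input from a few examples placed in its prompt, with no change to its weights. One explanation is that successive attention layers take steps of GD on a latent function. This view was developed for linear regression (von Oswald et al., 2023; Ahn et al., 2023) and kernel regression (Cheng et al., 2024). Wang et al. (2025) carried it to categorical observations, the case relevant to tokens.

For deep models, the supporting theory is an existence statement. The main theorem of Wang et al. asserts that, for rotation-invariant prompts, some stationary point of the population loss implements functional GD. This does not determine what a trained model computes. With $L$ layers, the GD weights form an $L$-dimensional subspace of a space of dimension $Ld^2$, and the theorem says nothing about the rest. We give conditions under which stationary points cannot lie anywhere else.

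### 1.1. Summary of Contributions

1. We characterize the stationary points of the model of Wang et al., for any depth and any number of categories.
   - (a) For their loss, a generic task and large $d$, all stationary points in a region containing any prescribed operator-norm ball implement GD. Three $L\times L$ matrices give a test for minimizers and saddles (Theorem 2).
   - (b) For every task, an explicit weight decay of order $d^{-2}\log^2N$, where $N$ is the context length, makes all stationary points implement GD. Step sizes and embeddings may also be trained (Theorem 3).
2. We show that the size of the region in (a), and of the weight decay in (b), have the optimal order in $d$ (Theorem 4).

### 1.2. Related Work

The closest results are the multi-layer stationarity theorems of Ahn et al. (2023), Cheng et al. (2024) and Wang et al. (2025). They show that the gradient is tangent to the GD family, an instance of symmetric criticality (Palais, 1979). We use this fact as our starting point.

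Stronger conclusions are known for more restricted models. These include one softmax layer for regression (Collins et al., 2024), one layer for Gaussian mixtures (Shen et al., 2025; Yoon & Yun, 2026), and looped linear attention (Gatmiry et al., 2024). Zhang & Cao (2026) train one softmax layer against a GD teacher and then loop it. In the other direction, Ott (2026) finds stationary points with a skew-symmetric part in a linear model. Lutz et al. (2026) find that models allowed to overwrite features and labels learn a rule different from GD. We know of no earlier converse for deep softmax models with untied layers.

Ziyin (2024) and Nordenfors & Flinth (2025) show that sufficiently strong regularization drives parameters to a symmetric subspace. Our contraction argument is of their type, and what we add is the sharp scale of the threshold. Decomposing a Hessian by representation theory follows the approach of Arjevani & Field (2020). Lemma 1 is a variant of the Hanson–Wright inequality for Haar matrices of Yoon & Yun (2026, Lemma 4.2), and we include a short proof.

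## 2. Model Setup

### 2.1. Softmax model and attention layers

Category $c\in\{1,\dots,C\}$ has an embedding $w_c\in\mathbb R^{d'}$, scaled so that $|w_c|\le1$. Put
$$p_c(f)=\frac{\exp(w_c^\top f)}{\sum_{c'}\exp(w_{c'}^\top f)},\qquad \xi(f)=\sum_c p_c(f)\,w_c .$$
The covariates are $X=[x_1,\dots,x_{N+1}]\in\mathbb R^{d\times(N+1)}$ and the labels are $y=(y_1,\dots,y_{N+1})$, with $y_{N+1}$ hidden. Starting from $f_{j,0}=0$, layer $\ell=0,\dots,L-1$ computes
$$f_{j,\ell+1}=f_{j,\ell}+t_\ell\sum_{i=1}^N h_i\big((x_k^\top B_\ell x_j)_{k\le N}\big)\,r_{i,\ell},\qquad r_{i,\ell}=w_{y_i}-\xi(f_{i,\ell}).\tag{1}$$
Here $B_\ell\in\mathbb R^{d\times d}$ is the key–query matrix, $t_\ell\in\mathbb R$ is a step size, and $h:\mathbb R^N\to\mathbb R^N$ is the attention activation. This is the model of Wang et al. under their Assumptions 1 and 2, with $\xi$ supplied by cross-attention. Its population loss is
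$$\mathcal L(B)=-\mathbb E\log p_{y_{N+1}}(f_{N+1,L}),\qquad B=(B_0,\dots,B_{L-1}).$$
As in their proof, $B$ is the variable unless stated otherwise.

### 2.2. Connection to functional GD

If $B_\ell=b_\ell I$ for all $\ell$, then (1) is the functional GD update, with the activation in the role of the kernel. We call such a $B=bI$ a *GD point*. Following Wang et al., we use this name for softmax as well, and place no sign restriction on $b_\ell$ or $t_\ell$.

Any $B$ splits as
$$B_\ell=b_\ell I+R_\ell,\qquad b_\ell=\operatorname{tr}(B_\ell)/d .$$
Its distance to the GD points is $\|R\|$, where $\|R\|^2=\sum_\ell\|R_\ell\|_F^2$. We write $\nabla^\circ\mathcal L$ for the traceless part of $\nabla_B\mathcal L$.

## 3. Theoretical Analysis

A rotation-invariant law of $(X,y)$ is determined by the law of $(X^\top X,y)$, which we call the *task*. The same task can be posed in every dimension $d>N$.

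**Theorem 1 (Informal Statement of Theorems 2–4).** *Consider softmax attention of any depth, with bounded, rotation-invariant prompts.*

1. *For an open dense set of tasks and all large $d$, every stationary point of $\mathcal L$ with bounded $b$ and $\|R\|\le\rho d$ is a GD point. The constant $\rho>0$ does not depend on $d$.*
2. *For every task, and $\lambda$ above a threshold of order $d^{-2}\log^2N$, every stationary point of $\mathcal L+\frac\lambda2\|B\|^2$ is a GD point. Gradient training sends $R$ to zero geometrically from every initialization.*
3. *Neither order in $d$ can be improved.*

Three features deserve comment.

**1. Exactness.** The conclusion is $R=0$ at finite $d$. Weights of bounded operator norm have $\|R\|=O(\sqrt d)$, so they lie well inside the region of part 1. Gradient training that converges in this region therefore converges to functional GD.

**2. The Mechanism.** The traceless part $R$ perturbs the attention scores like noise of size $\|R\|/d$. To leading order the loss is quadratic in this noise, and a nondegenerate quadratic form has only one stationary point. The main work is to prove that nondegeneracy is generic at every depth.

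**3. The Penalty Is Weak.** On GD points the penalty equals $\frac{\lambda d}{2}|b|^2$. Near the threshold its coefficient is $O(d^{-1}\log^2N)$, so it vanishes as $d$ grows. The result does not come from making the loss convex.

## 4. Conclusions

We have shown that, for generic tasks in high dimension, functional GD accounts for all stationary points of moderate norm. A vanishing amount of weight decay extends this to all tasks and gives global optimality.

Our results keep the sparsity pattern of Wang et al. and assume bounded covariates. In Theorem 2 the step sizes are fixed, and the required dimension depends on the task and is not explicit. That theorem therefore does not address i.i.d. isotropic covariates, whose inner products shrink as $d$ grows. Theorem 3 is explicit and covers such covariates, but its penalty is negligible only when $|b|=o(\sqrt d/\log N)$ suffices for good prediction.

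## References

- Ahn, K., Cheng, X., Daneshmand, H., Sra, S. (2023). Transformers learn to implement preconditioned gradient descent for in-context learning. arXiv:2306.00297.
- Arjevani, Y., Field, M. (2020). Analytic characterization of the Hessian in shallow ReLU models: A tale of symmetry. NeurIPS.
- Cheng, X., Chen, Y., Sra, S. (2024). Transformers implement functional gradient descent to learn non-linear functions in context. arXiv:2312.06528.
- Collins, L., et al. (2024). In-context learning with Transformers: Softmax attention adapts to function Lipschitzness. arXiv:2402.11639.
- Gatmiry, K., et al. (2024). Can looped Transformers learn to implement multi-step gradient descent for in-context learning? ICML.
- Lutz, P., et al. (2026). Symmetry reveals layerwise dynamics: How Transformers perform in-context classification. arXiv:2604.11613.
- Nordenfors, O., Flinth, A. (2025). Data augmentation and regularization for learning group equivariance. arXiv:2502.06547.
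- Ott, J. (2026). Context collapse: In-context learning and model collapse. arXiv:2601.00923.
- Palais, R. (1979). The principle of symmetric criticality. *Comm. Math. Phys.* 69, 19–30.
- Shen, W., Zhou, R., Yang, J., Shen, C. (2025). On the training convergence of Transformers for in-context classification of Gaussian mixtures. arXiv:2410.11778.
- von Oswald, J., et al. (2023). Transformers learn in-context by gradient descent. arXiv:2212.07677.
- Wang, A. T., Convertino, W., Cheng, X., Henao, R., Carin, L. (2025). On understanding attention-based in-context learning for categorical data. arXiv:2405.17248.
- Yoon, D., Yun, C. (2026). Transformers can learn multiclass classification in-context: Isotropy governs generalization. arXiv:2612.12209.
- Zhang, C., Cao, Y. (2026). Transformers efficiently perform in-context logistic regression via normalized gradient descent. arXiv:2605.06609.
- Ziyin, L. (2024). Symmetry induces structure and constraint of learning. arXiv:2309.16932.

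# APPENDIX

## A. Summary of Content in this Appendix

- **Section B:** stationary points of the unregularized loss.
- **Section C:** weight decay, global optimality and training.
- **Section D:** optimality of the two scales.

## B. Theorem 2 and Proof

### B.1. Setup

Let $\phi(S;y)$ be the loss $-\log p_{y_{N+1}}(f_{N+1,L})$ when (1) is run with arbitrary score matrices $S_\ell$ in place of $X^\top B_\ell X$. The last row of each $S_\ell$ is never read.

A *prompt* is a pair $z=(G,y)$, where $G$ is a positive semidefinite $(N+1)\times(N+1)$ matrix with $G_{ii}\le1$. Prompts form a compact set $\mathcal Z$, and a *task* is a probability measure $P$ on $\mathcal Z$. The loss at GD points is
$$V(b)=\mathcal L(bI)=\int v(b,z)\,dP(z),\qquad v(b,z)=\phi\big((b_\ell G)_\ell;y\big).$$

Let $\Gamma$ have i.i.d. standard normal entries, independent of $z$, and set $Y^\pm=G^{1/2}(\Gamma\pm\Gamma^\top)G^{1/2}/\sqrt2$. Then
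$$\mathbb E[Y^\pm_{ij}Y^\pm_{i'j'}\mid z]=G_{ii'}G_{jj'}\pm G_{ij'}G_{ji'}.\tag{2}$$
Define symmetric $L\times L$ matrices $H^\pm(b)$ by
$$u^\top H^\pm(b)\,u=\mathbb E\,\frac{d^2}{ds^2}\,\phi\big((b_\ell G+su_\ell Y^\pm)_\ell;y\big)\Big|_{s=0}.$$
The functions $V$ and $H^\pm$ do not depend on $d$. They are linear in $P$, and we extend them to signed measures, shown as subscripts when needed.

### B.2. Assumptions

**Assumption 1.** We have $|x_i|\le1$ for all $i$, and $(UX,y)$ has the law of $(X,y)$ for every orthogonal $U$.

The invariance follows from Assumptions 3 and 4 of Wang et al., and it also permits random latent functions. It means that, given $(G,y)$ with $G=X^\top X$, the matrix $X$ is a Haar rotation of a fixed matrix with Gram matrix $G$.

**Assumption 2.** The activation is softmax, $N\ge2$, $w_1\ne w_2$, and the fixed step sizes $t_\ell$ are nonzero.

Fix $\beta\in(0,\infty)$. Call a task *regular* if $H^+(b)$ and $H^-(b)$ are invertible at every $b\in[-\beta,\beta]^L$ with $\nabla V(b)=0$. Some tasks must be excluded: if $x_1=\dots=x_N$ almost surely, then $\mathcal L$ is constant.

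### B.3. Theorem Statement

**Theorem 2.** *Under Assumptions 1 and 2, the following hold for every $L\ge1$.*

*(a) The regular tasks are open in the weak topology and dense in total variation.*

*(b) For each regular task there are $\rho>0$ and $d_0$ such that, for $d\ge d_0$, the stationary points of $\mathcal L$ in*
$$\mathcal U=\{B:\ b\in[-\beta,\beta]^L,\ \|R\|\le\rho d\}$$
*are exactly the GD points $bI\in\mathcal U$ with $\nabla V(b)=0$. The set $\mathcal U$ contains every $B$ with $\max_\ell\|B_\ell\|_{\rm op}\le\beta$.*

*(c) Such a point is a strict local minimizer if $\nabla^2V(b)$, $H^+(b)$ and $H^-(b)$ are positive definite. If one of them has a negative eigenvalue, so does $\nabla^2\mathcal L(bI)$. If $H^\pm\succ0$ at all minimizers of $V$ on $[-\beta,\beta]^L$, then $\rho,d_0$ can be chosen so that the corresponding GD points are exactly the global minimizers of $\mathcal L$ on $\mathcal U$.*

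### B.4. Proof of Theorem 2(b) and (c)

Assumption 1 gives $\mathcal L(U^\top BU)=\mathcal L(B)$. At a GD point, each $\nabla_{B_\ell}\mathcal L$ therefore commutes with all orthogonal matrices. This yields the known identity
$$\nabla_{B_\ell}\mathcal L(bI)=d^{-1}\partial_\ell V(b)\,I,\qquad\text{so that}\quad\nabla^\circ\mathcal L(bI)=0.\tag{3}$$

Let $R_\ell^+$ and $R_\ell^-$ be the symmetric and antisymmetric parts of $R_\ell$, and set
$$(\mathcal H(b)R)_k=\sum_\ell\big(H^+_{k\ell}(b)R^+_\ell+H^-_{k\ell}(b)R^-_\ell\big).$$
The operator $\mathcal H(b)$ is self-adjoint, and its eigenvalues are those of $H^+(b)$ and $H^-(b)$. Below, $K$ denotes constants that depend on neither $d$, $B$ nor the task. We claim that, for $d\ge5$ and all $B$,
$$\big|\operatorname{tr}\nabla_{B_\ell}\mathcal L(B)-\partial_\ell V(b)\big|\le K\|R\|/d,\tag{4}$$
$$\big\|\nabla^\circ\mathcal L(B)-d^{-2}\mathcal H(b)R\big\|\le K(1+\|R\|)\,\|R\|/d^3.\tag{5}$$

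**Part (b).** By regularity and compactness, there is $\epsilon>0$ with this property: if $b\in[-\beta,\beta]^L$ and $\|\nabla V(b)\|_\infty\le\epsilon$, then all eigenvalues of $H^\pm(b)$ have modulus at least $\epsilon$. Choose $\rho,d_0$ with $K(\rho+1/d_0)\le\epsilon/2$.

Let $B\in\mathcal U$ be stationary. By (4), $\|\nabla V(b)\|_\infty\le\epsilon$. Then (5) gives
$$0=\|\nabla^\circ\mathcal L(B)\|\ge\frac{\epsilon}{2d^2}\|R\|,$$
so $R=0$. By (3), $bI$ is stationary exactly when $\nabla V(b)=0$.

If $\max_\ell\|B_\ell\|_{\rm op}\le\beta$, then $|b_\ell|\le\beta$ and $\|R\|\le\beta\sqrt{Ld}$. So $B\in\mathcal U$ once $d_0\ge L\beta^2/\rho^2$.

**Part (c).** By (3), the Hessian at $bI$ has no block coupling scalar and traceless directions. On scalar directions its quadratic form is $\nabla^2V(b)$. Letting $R\to0$ in (5) shows that its traceless block is within $K/d^3\le\epsilon/(2d^2)$ of $d^{-2}\mathcal H(b)$. The signs of the eigenvalues are thus preserved, which proves the local statements.

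Integrating (5) along the segment from $bI$ to $B\in\mathcal U$ gives
$$\mathcal L(B)\ge V(b)+\frac{\langle R,\mathcal H(b)R\rangle}{2d^2}-K(\rho+1/d)\frac{\|R\|^2}{d^2}.$$
Under the last hypothesis of (c), $H^\pm\succeq\epsilon'I$ on an open neighborhood of the minimizers of $V$, for some $\epsilon'>0$. For $b$ in that neighborhood, small $\rho$ and large $d$, we get $\mathcal L(B)\ge V(b)+\epsilon'\|R\|^2/(4d^2)$. On the rest of the box, $V$ exceeds its minimum by a fixed margin, while $\mathcal L(B)\ge V(b)-K\rho^2$ for $\rho\le1$. Decreasing $\rho$ finishes the proof. ∎

### B.5. Proof of (4) and (5)

For a $d\times d$ matrix $A$, let $e(A)=\max_{i\le N,\,j\le N+1}|x_i^\top Ax_j|$.

**Lemma 1.** *Under Assumption 1, if $d\ge2$ and $\operatorname{tr}A=0$, then*
$$\mathbb E\,e(A)^2\le\frac{64\log^2(3N)}{(d-1)^2}\|A\|_F^2,\qquad \mathbb E\,e(A)^3\le K\frac{\|A\|_F^3}{d^3}.$$

*Proof.* By homogeneity, take $\|A\|_F=(d-1)/4$. Given $G$, the pair $(x_i,x_j)$ has the law of $(\sigma_0\theta,\sigma_1\theta+\sigma_2\theta')$. Here $(\theta,\theta')$ is a uniform orthonormal pair, $|\sigma_0|\le1$ and $\sigma_1^2+\sigma_2^2\le1$.

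Obtain this pair by Gram–Schmidt from independent standard Gaussian vectors:
$$g=\chi\theta,\qquad g'=\zeta\theta+\chi'\theta'.$$
The variables $\chi\sim\chi_d$, $\chi'\sim\chi_{d-1}$, $\zeta\sim\mathcal N(0,1)$ and $(\theta,\theta')$ are independent. Also $\mathbb E\chi^2=d$ and $\mathbb E\chi\chi'=d-1$. Hence $x_i^\top Ax_j$ has the law of $\mathbb E[\Phi\mid\theta,\theta']$, where
$$\Phi=\sigma_0\,g^\top A\Big(\frac{\sigma_1g}{d}+\frac{\sigma_2g'}{d-1}\Big).$$
This is a Gaussian quadratic form whose eigenvalues satisfy $\sum m_k=0$ and $\sum m_k^2\le1/16$. Since $-\frac12\log(1-2m)\le m+2m^2$ for $|m|\le\frac14$, we have $\mathbb E\exp(\pm\Phi)\le\exp(1/8)$.

Jensen's inequality and a sum over $i,j$ give
$$\mathbb E\cosh e(A)\le\exp(1/8)\,N(N+1).$$
This bounds the third moment. The function $s\mapsto\cosh\sqrt s$ is convex, so also
$$(\mathbb E\,e(A)^2)^{1/2}\le\log\big(2\exp(1/8)N(N+1)\big)\le2\log(3N).\qquad∎$$

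The softmax, $\xi$ and $\nabla\log p_c$ are bounded together with all their derivatives. So the derivatives of $\phi$ of orders one to three are bounded uniformly in $S$. The direction $I$ changes each score by at most $1$. The mean value theorem and Lemma 1 now give (4).

For a traceless tuple $R'$, Taylor's theorem, (3), Hölder's inequality and Lemma 1 give
$$\big|\langle\nabla\mathcal L(B),R'\rangle-D^2\mathcal L(bI)[R,R']\big|\le K\|R\|^2\|R'\|/d^3.\tag{6}$$

It remains to compute the Hessian. Let $\mathcal S_+$ be the traceless symmetric matrices and $\mathcal S_-$ the antisymmetric ones, with orthogonal projections $\pi_\pm$. These are inequivalent, absolutely irreducible representations of $O(d)$, of dimensions $(d-1)(d+2)/2$ and $d(d-1)/2$. For $A,A'$ in the same space $\mathcal S_\pm$, Schur orthogonality gives
$$\begin{aligned}\mathbb E\big[x_i^\top Ax_j\;x_{i'}^\top A'x_{j'}\mid z\big]&=\frac{\langle A,A'\rangle}{\dim\mathcal S_\pm}\big\langle\pi_\pm(x_ix_j^\top),\pi_\pm(x_{i'}x_{j'}^\top)\big\rangle\\&=\frac{\langle A,A'\rangle}{d^2}\big(G_{ii'}G_{jj'}\pm G_{ij'}G_{ji'}+O(1/d)\big).\end{aligned}$$
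The expectation is zero when $A,A'$ lie in different spaces. At a GD point, $D^2\phi$ depends only on $b$ and $z$. Comparing with (2),
$$\big|D^2\mathcal L(bI)[R,R']-d^{-2}\langle\mathcal H(b)R,R'\rangle\big|\le K\|R\|\|R'\|/d^3 .$$
Together with (6), this proves (5). ∎

### B.6. Proof of Theorem 2(a)

Let $\Omega$ be the set of $b$ for which the numbers $|b_\ell|$ are nonzero and distinct. The proof has three steps:

1. We determine when the functions $\partial_\ell v(b,\cdot)$ are linearly independent.
2. We perturb the task so that $V$ has no critical point outside $\Omega$.
3. Inside $\Omega$, we perturb the length of the query, which changes $H^\pm$ but not $V$.

**Step 1: independence.** Write $F(b,z)=f_{N+1,L}$ for the output at $bI$. Let $G_0$ be the upper-left $N\times N$ block of $G$, and let $g=(G_{i,N+1})_{i\le N}$. For fixed $b$, the residuals $r_{i,\ell}$ with $i\le N$ depend only on the *context* $(G_0,y_1,\dots,y_N)$. We use two facts.

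- $F$ is real-analytic in $(b,G)$ on all symmetric matrices $G$. The admissible Gram matrices have nonempty interior, so an analytic identity valid on that interior holds for every symmetric $G$.
- All states lie in $W=\operatorname{span}\{w_c-w_{c'}\}$. The covariance matrix $\nabla\xi(f)$ is positive definite on $W$, so $\xi$ is injective on $W$.

Define
$$\bar r_\ell=\frac1{N-1}\sum_{i=2}^Nr_{i,\ell},\qquad\Delta_\ell=r_{1,\ell}-\bar r_\ell,\qquad D_u[\zeta]=\sum_\ell u_\ell t_\ell\sum_{i\le N}\big(Dh(b_\ell g)\zeta\big)_i\,r_{i,\ell}.$$
Thus $D_u[\zeta]$ is the derivative of the output when the query's scores in layer $\ell$ move in the direction $u_\ell\zeta$.

**Lemma 2.** *Fix $b$ and an index set $\mathcal I$. Suppose the values $|b_\ell|$, $\ell\in\mathcal I$, are distinct, except possibly for one pair $k,k'$ such that $\Delta_k\ne\Delta_{k'}$ for some context. Let $u$ be supported on $\mathcal I$. If $u^\top\nabla_bv(b,\cdot)\equiv0$, or if $D_u[g]\equiv0$, on the interior of $\mathcal Z$, then $u=0$.*

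*Proof.* Take $g=(s,0,\dots,0)$ and put $\alpha(a)=\exp(a)/(\exp(a)+N-1)$. Then
$$F=\sum_\ell t_\ell\big(\alpha(b_\ell s)\Delta_\ell+\bar r_\ell\big),\qquad D_u[g]=sA(s),\qquad A(s):=\sum_\ell u_\ell t_\ell\,\alpha'(b_\ell s)\Delta_\ell .$$

We first show that $A(s)=0$ for large $s$, in every context. Under the second hypothesis this is immediate. Under the first, let $\dot F=\sum_\ell u_\ell\partial_\ell F\in W$. Then $(\xi(F)-w_c)^\top\dot F=0$ for every query label $c$, so $\dot F=0$. This reads
$$sA(s)+A_1(s)=0,$$
where $A_1$ is a linear combination of $1$ and the functions $\alpha(b_\ell s)$.

For large $s$, each coordinate of $A$ and of $A_1$ is an absolutely convergent series in exponentials $\exp(-\mu s)$, with $\mu$ in the discrete set $\{n|b_\ell|:n\ge0,\ \ell<L\}$. Each coordinate therefore either vanishes for large $s$ or is asymptotic to a nonzero multiple of one exponential. Because of the factor $s$, the identity forces $A(s)=0$ for large $s$.

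Suppose now that $u\ne0$. Let $\mathcal M$ consist of the indices in its support with the smallest $|b_\ell|$. As $s\to\infty$, we have $\alpha'(b_\ell s)\sim\gamma_\ell\exp(-|b_\ell|s)$ with $\gamma_\ell>0$. Hence
$$\sum_{\ell\in\mathcal M}u_\ell t_\ell\gamma_\ell\,\Delta_\ell=0\quad\text{in every context}.$$
Take $G_0=0$ and context labels $(1,2,\dots,2)$. All context states then agree, so every $\Delta_\ell$ equals $w_1-w_2\neq0$. The nonzero coefficients $u_\ell t_\ell\gamma_\ell$, $\ell\in\mathcal M$, must therefore sum to zero. This forces $\mathcal M=\{k,k'\}$ and $\Delta_k=\Delta_{k'}$ in every context, a contradiction. ∎

Let $\operatorname{rk}(b)$ be the dimension of the span of $\{\nabla_bv(b,z):z\in\mathcal Z\}$. By Lemma 2, it is at least the number of distinct values among the $|b_\ell|$, counting zero. In particular $\operatorname{rk}=L$ on $\Omega$.

**Lemma 3.** *The complement of $\Omega$ is a finite union of $\sigma$-compact sets $Z$. For each of them there is $m\ge1$ such that $Z$ has zero $m$-dimensional Hausdorff measure and $\operatorname{rk}\ge m$ on $Z$.*

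*Proof.* The hyperplanes $b_\ell=0$ and $b_k=\pm b_\ell$ partition $\mathbb R^L$ into finitely many relatively open faces. Let $\Sigma$ be a face outside $\Omega$. Its dimension $n$ is the number of distinct nonzero values of $|b_\ell|$ on it. If some coordinate vanishes on $\Sigma$, then $\operatorname{rk}\ge n+1$ there, and we take $Z=\Sigma$ and $m=n+1$.

Otherwise some absolute value is repeated. Let $k<k'$ be the first two indices at which it occurs. Use the context $G_0=\operatorname{diag}(1,0,\dots,0)$ with labels $(1,2,\dots,2)$. We claim that the analytic function $b\mapsto\Delta_k-\Delta_{k'}$ is not identically zero on the linear span of $\Sigma$.

To see this, start from $b\in\Sigma$ and set to zero every coordinate whose modulus differs from $|b_k|$. The resulting point lies in the span. Tokens $2,\dots,N$ always share a state. Before layer $k$ all attention is uniform, so $f_{1,k}=f_{2,k}$ and $\Delta_k=w_1-w_2$. Layer $k$ produces
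$$f_{1,k+1}-f_{2,k+1}=t_k\big(\alpha(b_k)-1/N\big)(w_1-w_2)\ne0 .$$
The layers strictly between $k$ and $k'$ have uniform attention and preserve this difference. Since $\xi$ is injective on $W$, we get $\Delta_{k'}\ne w_1-w_2$, which proves the claim.

The zero set $Z_0\subset\Sigma$ of this function thus has zero $n$-dimensional measure, and $\operatorname{rk}\ge n$ on it. On $\Sigma\setminus Z_0$, apply Lemma 2 with $\mathcal I$ consisting of $k$, $k'$ and one index for each other absolute value. This gives $\operatorname{rk}\ge n+1$. Take $m=n$ and $m=n+1$ for these two sets, respectively. ∎

**Reduction to small compact sets.** For compact $\mathcal K\subset\mathbb R^L$, let $\mathcal R(\mathcal K)$ be the set of tasks for which no $b\in\mathcal K$ satisfies both $\nabla V(b)=0$ and $\det H^+(b)\det H^-(b)=0$. These quantities are jointly continuous in $(b,P)$ for the weak topology. So $\mathcal R(\mathcal K)$ is weakly open, which proves the openness in (a). It is then also open in total variation, which is a complete metric.

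By Baire's theorem, it suffices to cover $\mathbb R^L$ by countably many compact sets $\mathcal K$ for which $\mathcal R(\mathcal K)$ is dense. The defining condition is unchanged by scaling $P$, so we may perturb among positive measures and normalize afterwards.

Suppose $\operatorname{rk}(b^0)\ge m$. Then there are prompts $z_1,\dots,z_m$ and a set $\mathcal I$ of $m$ indices such that $M(b)=(\partial_\ell v(b,z_a))_{\ell\in\mathcal I,\,a\le m}$ is invertible near $b^0$. For a measure $P_0$, put $P_q=P_0+\sum_aq_a\delta_{z_a}$. Every critical point $b$ of $V_{P_q}$ near $b^0$ satisfies
$$q=\psi(b):=-M(b)^{-1}\,\partial_{\mathcal I}V_{P_0}(b).\tag{7}$$
The map $\psi$ is smooth, and the neighborhood does not depend on $P_0$.

**Step 2: outside $\Omega$.** Each set $Z$ of Lemma 3 is a countable union of compact sets $\mathcal K$, each lying in such a neighborhood. Take $P_0=P$. The image $\psi(\mathcal K)$ is Lebesgue-null in $\mathbb R^m$. So there are arbitrarily small positive vectors $q\notin\psi(\mathcal K)$. By (7), $V_{P_q}$ then has no critical point in $\mathcal K$. Hence $\mathcal R(\mathcal K)$ is dense.

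**Step 3: inside $\Omega$.** Fix $b^0\in\Omega$. We construct a finitely supported signed measure $Q$ with
$$V_Q\equiv0,\qquad H_Q^\pm(b^0)\succ0.\tag{8}$$
Take an interior prompt $z=(G,y)$, so that $G\succ0$ and $\sigma:=1-G_{N+1,N+1}>0$. Let $G^\uparrow$ be $G$ with its last diagonal entry raised to $1$, and set
$$Q_z=\sum_cp_c\big(F(b^0,z)\big)\big(\delta_{(G^\uparrow,y_1,\dots,y_N,c)}-\delta_{(G,y_1,\dots,y_N,c)}\big).$$
The model never reads that entry, so $V_{Q_z}\equiv0$.

For $i,i'\le N$, the covariance (2) changes only when $j=j'=N+1$, and then by $\sigma(G_0)_{ii'}$. Along any perturbation of the scores, the second derivative of the loss with query label $c$ is
$$\dot F^\top\nabla\xi(F)\dot F+(\xi(F)-w_c)^\top\ddot F .$$
The last term averages to zero under the weights $p_c(F)$. Therefore
$$u^\top H^\pm_{Q_z}(b^0)\,u=\sigma\,\mathbb E_{\zeta\sim\mathcal N(0,G_0)}\big[D_u[\zeta]^\top\nabla\xi(F)\,D_u[\zeta]\big]\ge0 .$$
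If this vanishes, then $D_u[\zeta]=0$ for all $\zeta$, and in particular for $\zeta=g$. By Lemma 2, no $u\ne0$ has this property for every interior $z$. So finitely many of these positive semidefinite matrices have trivial common kernel. The sum $Q$ of the corresponding $Q_z$ satisfies (8).

Let $\mathcal K$ be a compact neighborhood of $b^0$ on which $H_Q^\pm\succ0$ and near which (7) holds with $m=L$. Countably many such sets cover $\Omega$. Given $P$ and $\epsilon>0$, take $P_0=P+\epsilon|Q|$. By Sard's theorem, $\psi$ has arbitrarily small positive regular values $q$. For such $q$, the function $V_{P_q}$ has finitely many critical points in $\mathcal K$.

For $0\le s\le\epsilon$, the measure $P_q+sQ$ is positive and has the same $V$ as $P_q$. At each of these critical points, $\det(H^\pm_{P_q}+sH^\pm_Q)$ is a polynomial in $s$ with nonzero leading coefficient. So all but finitely many $s$ give, after normalization, a task in $\mathcal R(\mathcal K)$. This proves density and completes the proof of Theorem 2. ∎

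**Remark 1 (local minimizers occur at every depth).** Fix $b^0\in\Omega\cap(-\beta,\beta)^L$. Draw $(G,y_1,\dots,y_N)$ with a positive density, and draw $y_{N+1}$ from the model at $b^0I$. Then $\nabla V(b^0)=0$. As in Step 3, the three quadratic forms in (c) reduce to $\mathbb E[\dot F^\top\nabla\xi(F)\dot F]$. They are positive definite by Lemma 2; for $H^\pm$, use that the support of $Y^\pm$ contains a matrix with zero context block and query column $g$. By the implicit function theorem, such a critical point persists for all nearby tasks.

**Remark 2 (the label model of Wang et al.).** Their Assumption 4 draws the labels independently from $p(\tilde g(X^\top x_i))$, for an arbitrary function $\tilde g$. Suppose the $w_c$ are distinct vertices of their convex hull. Then these tasks are weakly dense. Indeed, approximate $P$ by finitely many prompts whose Gram columns are all distinct, and let $\tilde g$ send each column far along a direction exposing the desired $w_c$. Regular tasks are therefore also weakly open and dense within their class.

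## C. Theorem 3 and Proof

### C.1. Setup and Assumptions

We keep Assumption 1, let $d\ge2$, and replace Assumption 2 by the following.

**Assumption 3.** The activation $h$ is $C^2$. There are $\beta\in(0,\infty]$ and $\kappa>0$ such that, whenever $\|s\|_\infty\le\beta$,
$$\|h(s)\|_1\le\kappa,\qquad\|Dh(s)\zeta\|_1\le\kappa\|\zeta\|_\infty,\qquad\|D^2h(s)[\zeta,\zeta]\|_1\le2\kappa\|\zeta\|_\infty^2 .$$

Softmax satisfies this with $\beta=\infty$ and $\kappa=1$. Its first two derivatives are $h_i(\zeta_i-\bar\zeta)$ and $h_i\big((\zeta_i-\bar\zeta)^2-\operatorname{Var}\zeta\big)$, with mean and variance taken under $h$. For finite $\beta$, every $C^2$ activation qualifies, including the linear and RBF activations of Wang et al.

Let $\vartheta=(t,w)$ range over a nonempty compact convex set $\Theta$ on which $|t_\ell|\le\tau_\ell$ and $|w_c|\le1$. Consider
$$\mathcal L_\lambda=\mathcal L+\tfrac\lambda2\|B\|^2\quad\text{on}\quad\mathcal D=\{B:\max_\ell\|B_\ell\|_{\rm op}\le\beta\}\times\Theta .$$
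A point is *stationary* if it is fixed by a projected gradient step. When $\beta=\infty$ and $\Theta$ is a single point, this means $\nabla_B\mathcal L_\lambda=0$. Define
$$\Pi=\prod_\ell(1+\kappa\tau_\ell),\qquad\omega=\min\{1,\kappa\max_\ell\tau_\ell\},\qquad\lambda_*=\frac{1792\,\omega\,\Pi^2\log^2(3N)}{(d-1)^2}.$$
The threshold $\lambda_*$ does not depend on the task, on $C$ or on $d'$. Since $\Pi\le\exp(\kappa\sum_\ell\tau_\ell)$, it stays bounded as the depth grows if the total step size is bounded.

### C.2. Theorem Statement

**Theorem 3.** *Under Assumptions 1 and 3, let $\lambda>\lambda_*$.*

*(a) From any point of $\mathcal D$, projected gradient descent on $\mathcal L_\lambda$ with learning rate $0<\eta\le1/\lambda$ satisfies*
$$\|R^{(n)}\|\le\big(1-\eta(\lambda-\lambda_*)\big)^n\|R^{(0)}\| .$$
*The iterates are bounded, and for sufficiently small $\eta$ all their limit points are stationary.*

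*(b) Every stationary point of $\mathcal L_\lambda$ is a GD point.*

*(c) Global minimizers exist. Each is a GD point $(\hat bI,\hat\vartheta)$, and for all $(B,\vartheta)\in\mathcal D$,*
$$\mathcal L(\hat bI,\hat\vartheta)\le\mathcal L(B,\vartheta)+\tfrac12\lambda dL\max_\ell\|B_\ell\|_{\rm op}^2 .$$

### C.3. Proof of Theorem 3

We claim that, throughout $\mathcal D$,
$$\|\nabla^\circ\mathcal L\|\le\lambda_*\|R\|,\qquad\|\nabla_B\mathcal L\|\le4\Pi.\tag{9}$$

Before projection, a gradient step changes the traceless part to $(1-\eta\lambda)R-\eta\nabla^\circ\mathcal L$. By (9), its norm is at most $(1-\eta(\lambda-\lambda_*))\|R\|$. Projection onto the operator-norm ball clips singular values. It is nonexpansive and maps GD points to GD points, so it does not increase the distance to them. This proves the geometric bound.

Similarly, $\|B^{(n+1)}\|\le(1-\eta\lambda)\|B^{(n)}\|+4\eta\Pi$. The iterates thus stay in the compact convex subset of $\mathcal D$ where $\|B\|\le\max\{\|B^{(0)}\|,4\Pi/\lambda\}$. There $\nabla\mathcal L_\lambda$ is Lipschitz. For small $\eta$, the descent lemma makes the increments square-summable, so each limit point is fixed by the update. This proves (a).

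A stationary point is a constant trajectory, so (a) forces $R=0$, which is (b). For (c), $\mathcal L_\lambda$ is continuous and coercive on $\mathcal D$, and its minimizers are stationary. The inequality follows from
$$\mathcal L(\hat bI,\hat\vartheta)\le\mathcal L_\lambda(\hat bI,\hat\vartheta)\le\mathcal L_\lambda(B,\vartheta).\qquad∎$$

### C.4. Proof of (9)

Fix a point of $\mathcal D$. All scores then have modulus at most $\beta$. Let dots denote derivatives in a direction $A=(A_\ell)$ of the variable $B$, and put
$$e_\ell=e(A_\ell),\qquad s_\ell=\kappa\tau_\ell,\qquad\mu_\ell=\max_j|\dot f_{j,\ell}|,\qquad\nu_\ell=\max_j|\ddot f_{j,\ell}| .$$
The first two derivatives of $\xi$ are the second and third central moments of a vector in the unit ball. So $\|\nabla\xi\|_{\rm op}\le1$ and $|D^2\xi[a,a]|\le2|a|^2$. Also $|r_{i,\ell}|\le2$. Differentiating (1) gives
$$\mu_{\ell+1}\le(1+s_\ell)\mu_\ell+2s_\ell e_\ell,$$
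$$\nu_{\ell+1}\le(1+s_\ell)\nu_\ell+s_\ell(2\mu_\ell^2+2e_\ell\mu_\ell+4e_\ell^2)\le(1+s_\ell)\nu_\ell+s_\ell(3\mu_\ell^2+5e_\ell^2).$$

Let $\Pi_\ell=\prod_{k<\ell}(1+s_k)$ and $\omega_\ell=s_\ell/\Pi_{\ell+1}=\Pi_\ell^{-1}-\Pi_{\ell+1}^{-1}$. Then $\omega_\ell\le\omega$ and $\sum_\ell\omega_\ell\le1$. Put $q=\sum_\ell\omega_\ell e_\ell^2$. Since $\mu_0=0$, Cauchy–Schwarz gives
$$\mu_\ell\le2\Pi_\ell\sum_{k<\ell}\omega_ke_k\le2\Pi_\ell\sqrt q .$$
Using $\nu_0=0$ and $\omega_\ell\Pi_\ell^2\le\Pi_{\ell+1}-\Pi_\ell$, we get
$$\nu_L\le\Pi\sum_\ell\omega_\ell\big(12\Pi_\ell^2q+5e_\ell^2\big)\le\Pi\big(12(\Pi-1)+5\big)q\le12\Pi^2q .$$
Consequently,
$$|\dot\phi|\le2\mu_L\le4\Pi\sqrt q,\qquad|\ddot\phi|\le\mu_L^2+2\nu_L\le28\Pi^2q .$$

Since $q\le\|A\|^2$, the first bound gives $\|\nabla_B\mathcal L\|\le4\Pi$. For traceless $A$, the second bound and Lemma 1 give $|D^2\mathcal L[A,A]|\le\lambda_*\|A\|^2$. The Hessian restricted to traceless directions is symmetric, so its operator norm is at most $\lambda_*$ on $\mathcal D$.

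The segment from $bI$ to $B$ lies in the operator-norm ball. Also $\nabla^\circ\mathcal L(bI,\vartheta)=0$ by (3), which used only Assumption 1. Integrating along the segment proves (9). ∎

## D. Theorem 4 and Proof

### D.1. Setup

Take softmax attention, $N=4$, $d\ge5$ and fixed positive step sizes. Use two categories $y=\pm1$, with embeddings $w_y=y\in\mathbb R$. Then $\xi=\tanh$, and the loss is $\log(2\cosh f)-y_5f$. For a uniform orthonormal pair $(\theta,\theta')$, define the rotation-invariant covariates
$$X^{\rm I}=[0,\,0,\,\theta',\,-\theta',\,\theta],\qquad X^{\rm II}=[-\theta,\,-\theta,\,\theta,\,\theta,\,\theta].$$

### D.2. Theorem Statement

**Theorem 4.**

*(a) Let $L=1$. There are $0<\nu_1<\nu_2$ and a nonempty set of tasks, open in total variation, with the following property. For all large even $d$, $\mathcal L$ has a stationary point with $|b|\le\nu_2$ and $\nu_1d\le\|R\|\le\nu_2d$.*

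*(b) For each $\tau>0$ there is a task with the following property. For every depth, all positive steps with $\sum_\ell t_\ell\le\tau$, and*
$$0\le\lambda<\lambda_-:=\frac{(1-\tanh2\tau)^2\,t_{L-1}}{4d(d-1)},$$
*the Hessian of $\mathcal L_\lambda$ has a negative eigenvalue at every GD point. In particular, no GD point is a local minimizer.*

*(c) For $L=1$ and each fixed $t_0>0$, there is a task for which $\mathcal L$ has no stationary point.*

*The tasks in (b) and (c) satisfy Assumptions 3 and 4 of Wang et al.*

By Theorem 2(a), the set in (a) contains regular tasks. So the radius in Theorem 2 has the optimal order. For equal steps $t_\ell=\tau_\ell=\tau/L$, the ratio $\lambda_*/\lambda_-$ is bounded in terms of $\tau$ alone. So the threshold in Theorem 3 has the optimal order $1/(Ld^2)$ in depth and dimension. Part (c) shows that, with fixed steps, the existence claim of Wang et al. holds in general only in the sense $\inf_b\|\nabla\mathcal L(bI)\|=0$. Theorem 3 supplies exact minimizers of the regularized loss.

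### D.3. Proof of Theorem 4

**Part (a).** Write $t=t_0$. Choose $X^{\rm I}$ or $X^{\rm II}$ with equal probability, and use context labels $(-1,-1,1,1)$. Draw $y_5$ independently, with mean $\mu=t^{-1}\log\cosh t\in(0,1)$. The strictly convex function $\Psi(f)=\log(2\cosh f)-\mu f$ equals $\log2$ at $0$ and at $t$, and is smaller in between.

Let $J$ be orthogonal and antisymmetric. Put $B=bI+\nu\sqrt d\,J$, so that $\|R\|=|\nu|d$. With $\zeta_d=\sqrt d\,\theta'^\top J\theta$, evaluating (1) gives
$$\mathcal L(B)=\tfrac12\,\mathbb E\,\Psi\big(t\tanh^2(\nu\zeta_d/2)\big)+\tfrac12\Psi(t\tanh b).$$
As $d\to\infty$, $\zeta_d$ converges in law to a standard normal variable, and the loss converges locally uniformly in $(b,\nu)$.

In the limit, each of the two terms is below $\frac12\log2$ on $(0,\infty)$ and tends to $\frac12\log2$ at both ends. Hence, on some square $[\nu_1,\nu_2]^2$, the minimum is smaller than the minimum over the boundary by a positive margin. A margin persists for large $d$. It also persists for tasks close in total variation, uniformly in $d$, because the loss per prompt is bounded.

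Thus $\mathcal L$ restricted to $\operatorname{span}\{I,J\}$ has a critical point inside the square. The full gradient there commutes with every orthogonal matrix that commutes with $J$. These matrices form the unitary group $U(d/2)$, whose commutant is $\operatorname{span}\{I,J\}$. So the gradient lies in this plane, and therefore vanishes.

**Part (b).** Use $X^{\rm I}$. Draw the labels independently from the latent function $f_*(x)=m(2\|X^\top x\|_\infty-1)$. They are independent of $(\theta,\theta')$, and they equal $y^*=(-1,-1,1,1,1)$ with probability tending to one as $m\to\infty$.

At any GD point, perturb the last layer by $sA$, with $A\ne0$ antisymmetric. Put $Z=\theta'^\top A\theta$ and $t=t_{L-1}$. The query's scores in that layer become $(0,0,sZ,-sZ)$. Writing $r_i=r_{i,L-1}$, at $s=0$ we have
$$\dot f=\frac{tZ}{4}(r_3-r_4),\qquad\ddot f=\frac{tZ^2}{8}(r_3+r_4-r_1-r_2),\qquad\ddot\phi=\frac{\dot f^2}{\cosh^2f}-(y_5-\tanh f)\,\ddot f .$$

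All states have modulus at most $2\tau$. So each residual, including $y_5-\tanh f$, has the sign of its label and modulus at least $\gamma=1-\tanh2\tau$.

When $y=y^*$, swapping tokens 3 and 4 preserves $(G,y)$. Then $r_3=r_4$, and $\ddot\phi\le-t\gamma^2Z^2/2$. For any labels, $\ddot\phi\le(\tau+2)tZ^2$. Choosing $m$ large in terms of $\tau$ alone gives
$$\mathbb E\,\ddot\phi\le-\frac{t\gamma^2}{4}\,\mathbb EZ^2=-\frac{t\gamma^2\|A\|_F^2}{4d(d-1)}=-\lambda_-\|A\|_F^2 .$$
The middle equality uses $A\theta\perp\theta$. The penalty adds only $\lambda\|A\|_F^2$, so the second derivative of $\mathcal L_\lambda$ is negative.

**Part (c).** Use $X^{\rm II}$ and $f_*(x)=m\,x_5^\top x$, where $\tanh^2m>\tanh t$ and $t=t_0$. Put $y_-=(y_1+y_2)/2$ and $y_+=(y_3+y_4)/2$. The output is
$$f=t\big(ay_++(1-a)y_-\big),\qquad a=\big(1+\exp(-2\theta^\top B\theta)\big)^{-1}.$$
Averaging over the labels, which are independent of $\theta$,
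$$\partial_a\,\mathbb E_y\phi=-t\,\mathbb E_y\big[(y_5-\tanh f)(y_+-y_-)\big]\le-2t(\tanh^2m-\tanh t)<0 .$$
The weight $a$ has a strictly positive derivative in the direction $I$. Hence $\langle\nabla\mathcal L(B),I\rangle<0$ for every $B$. ∎
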